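\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}

\title[A Dichotomy for Vanishing Ideals]{Discrete Max-Linear Bayesian Networks and a Dichotomy for Vanishing Ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hollering and Sullivant proved that the vanishing ideal of a discrete max-linear Bayesian network becomes a Hibi ideal after a linear change of coordinates, whatever the underlying graph. We prove a converse in three settings: networks with additive noise in a finite commutative monoid, networks with arbitrary binary structural equations that are not all unary, and factor graph models with arbitrary polynomial factors and free one-variable potentials. Once the allowed equations or factors are fixed, either every resulting variety is linearly isomorphic to that of a discrete max-linear network, or there are models which need generators of exponential degree and are neither normal nor Cohen--Macaulay. In each setting we determine exactly which alternative occurs.
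\end{abstract}

\maketitle

\section{Introduction}
A discrete max-linear Bayesian network (D-MLBN) on a directed acyclic graph (DAG) is the family of distributions of the random vectors which satisfy
\[
X_i = \bigvee_{j \in \pa(i)} X_j \vee Z_i ,
\]
where $\vee$ is the maximum and the \emph{innovations} $Z_i$ are independent with values in $\{0, \ldots, k-1\}$. Hollering and Sullivant \cite{HS21} introduced these models as a finite-state version of the max-linear models of \cite{GK18}. For $k=2$ they are the conjunctive Bayesian networks of \cite{BES07}. The main theorem of \cite{HS21} says that M\"obius inversion turns the vanishing ideal of a D-MLBN into the Hibi ideal of a distributive lattice. So for every DAG, the ideal has a quadratic Gr\"obner basis and the coordinate ring is normal and Cohen--Macaulay.

It is rare for an implicit description to be insensitive to the graph. General discrete Bayesian networks have complicated ideals on very few vertices \cite{GSS05}, and these need be neither toric nor quadratic \cite{Ni22}. Among toric models, generators of unbounded degree occur for binary graph models \cite{DS03} and three-way tables \cite{DO06}. Other families defined by a fixed local constraint are studied in \cite{BHHQS15, EN13}. We are not aware of a theorem which says which local rules lead to good ideals on all graphs.

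In this paper we show that, in three broad settings, every such rule produces max-linear varieties. Call a class of models \emph{tame} if each of its varieties is linearly isomorphic to that of a D-MLBN. Call it \emph{wild} if it contains models whose ideals need generators of degree exponential in the number of parameters and whose coordinate rings are neither normal nor Cohen--Macaulay. Each of the following classes is either tame or wild.
\begin{enumerate}
\item The networks $X_i = g_i(X_{\pa(i)}) \cdot Z_i$ over a finite commutative monoid, where the $g_i$ come from any fixed set of functions containing the products. The class is tame exactly when the monoid is a chain of groups and the $g_i$ are max-linear on that chain (Theorem \ref{thm:monoid}).
\item The networks built from any fixed set of binary structural equations, one of which involves at least two parents. The class is tame exactly when the equations are all max-linear, all min-linear, or all have additive noise modulo $2$ (Theorem \ref{thm:binary}).
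\item The factor graph models built from any fixed finite set of polynomial factors on any finite state space, together with free one-variable potentials (Theorem \ref{thm:factor}). Proposition \ref{prop:test} gives a finite test for tameness.
\end{enumerate}
For these classes, subexponential degree bounds, normality, and the Cohen--Macaulay property are therefore equivalent, and each forces every ideal to be a Hibi ideal. We never assume that the models are toric. Our criterion for wildness also applies to arbitrary structural equations with three or more states, but we do not classify those.

The form of these results comes from dichotomy theorems for constraint satisfaction \cite{Sc78}, and the closest earlier work is that of Takhanov \cite{Ta10} and of Kolmogorov and \v{Z}ivn\'y \cite{KZ13} on the computational complexity of optimization problems with arbitrary unary costs. We borrow their analysis of pairs of states. What connects it to vanishing ideals is that the support of any complex point of a model can be used as a constraint, and that a constraint with three solutions produces toric algebra retracts of the coordinate rings.

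Section 2 sets up the models and the relations that they define. Section 3 contains the criterion for wildness. Factor graph models are classified in Section 4 and Bayesian networks in Section 5.

\section{Preliminaries}
In this section we recall Hibi rings, describe a framework which covers both networks and factor graphs, and collect some rules for working with supports. We work over $\cc$, and $D$ is a finite set of at least two states.

\subsection{Lattices and Hibi Rings}
A \emph{relation} on a finite set $V$ is a subset $R \subseteq D^V$. Given indeterminates $\alpha^{(v)}_a$ for $v \in V$ and $a \in D$, let
\[
m_u = \prod_{v \in V} \alpha^{(v)}_{u_v}, \qquad T_R = \cc[m_u : u \in R].
\]
A \emph{face} of $R$ is the set of minimizers in $R$ of a function $u \mapsto \sum_v c_v(u_v)$ with $c_v : D \to \mathbb{Z}$. The faces are the supports of the nonzero points on the toric variety of $T_R$.

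The \emph{Hibi ring} of a finite distributive lattice $L$ is
\[
\cc[q_g : g \in L] \, / \, \langle q_g q_h - q_{g \wedge h} q_{g \vee h} : g, h \in L \rangle .
\]
It is a normal Cohen--Macaulay domain, and the nonzero binomials above form a Gr\"obner basis \cite{Hi87}. By \cite[Theorem 4.3]{HS21} and Birkhoff's theorem, the Hibi rings are exactly the homogeneous coordinate rings of D-MLBNs, up to graded isomorphism.

Suppose that we choose a total order on each coordinate, and that a nonempty relation $R$ is closed under the coordinatewise minimum and maximum. Then $T_R$ is the Hibi ring of $R$. Indeed, the $m_u$ satisfy the Hibi relations, these rewrite any monomial as a product over a multichain, and a multichain is determined by the multiset of its entries in each coordinate.

\subsection{Networks and Factor Graphs}
A \emph{model} $\cm$ with a nonempty set $V$ of \emph{free variables} is an array of polynomials
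\[
p_{u,y} = m_u \, \psi_{u,y}, \qquad u \in D^V,\ y \in Y,
\]
where $Y$ is finite and the $\psi_{u,y}$ are polynomials in parameters other than the $\alpha^{(v)}_a$. Its \emph{variety} is the Zariski closure of the set of values of this array at complex parameters. The vanishing ideal $I_\cm$ is homogeneous, and the coordinate ring $\cc[\cm] = \cc[p_{u,y}]$ is graded by $\deg p_{u,y} = 1$. The \emph{size} of $\cm$ is its total number of parameters.

To \emph{glue} two models, we give them disjoint parameters, identify some free variables of the first with equally many free variables of the second, and multiply the arrays $\psi$. A \emph{class} is a collection of models which is closed under renaming and gluing and which contains the model with one free variable and $\psi = 1$. We use two kinds of classes.

A \emph{structural equation} is a map $f : D^r \times \Omega \to D$ with $\Omega$ finite. A \emph{network} built from a set of structural equations is a DAG in which each vertex either is a root, with $X_i = Z_i \in D$, or satisfies $X_i = f_i(X_{\pa(i)}, Z_i)$ for some $f_i$ in the set. We assume that there is at least one root. The $Z_i$ are independent with arbitrary distributions $\theta^{(i)}$, so
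\[
p_x = \prod_i \ \sum_{z \,:\, f_i(x_{\pa(i)}, z) = x_i} \theta^{(i)}_z .
\]
This is a model whose free variables are the roots, with $y$ recording the remaining vertices. Since $p_x$ is linear in each $\theta^{(i)}$, its variety is the cone over the projective closure of the statistical model. Gluing networks along roots gives a network, so these models form a class.

A \emph{factor} is a nonzero array of polynomials $\varphi = (\varphi_u)_{u \in D^r}$. A \emph{factor graph model} built from a set $\cf$ of factors has the form
\[
p_u = m_u \prod_e \varphi^{(e)}_{u_e}, \qquad u \in D^V .
\]
Here $e$ runs over a finite list of tuples of variables, repetitions allowed, and the $\varphi^{(e)}$ are copies of members of $\cf$ with disjoint parameters. Undirected graphical models, hierarchical models, and independence models with structural zeros all arise in this way.

A class is \emph{tame} if the coordinate ring of each of its nonzero models is isomorphic to a Hibi ring as a graded algebra. It is \emph{wild} if there are $c > 0$ and models $\cm$ of arbitrarily large size $N$ such that $I_\cm$ has a minimal generator of degree at least $2^{cN}$ and $\cc[\cm]$ is neither normal nor Cohen--Macaulay. No class is both.

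\subsection{Definable Relations}
Fix a class. A relation $R \subseteq D^W$ is \emph{definable} if there are a model with free variables $V \supseteq W$ and a point $\bar p$ of its variety such that
\[
R = \{ u_W : \bar p_{u,y} \neq 0 \}.
\]
The point $\bar p$ need not be a probability distribution. An \emph{exclusion} is a relation of the form
\[
\{(a,a), (a,b), (b,a)\}, \qquad a \neq b .
\]

\begin{lemma}
\label{lem:closure}
Every subset of $D$ is definable. Projections, conjunctions, and faces of definable relations are definable.
\end{lemma}
\begin{proof}
The claims about subsets and projections are immediate. For a conjunction, glue the two models along the variables which the relations share. The entrywise product $\bar p_{u,y} \, \bar p'_{u',y'}$ of two parameterized points is a parameterized point of the glued model, so the same holds for points of the closures. Such a product defines the conjunction. For a face on which $\sum_v c_v(u_v)$ has the value $\mu$, multiply $\bar p_{u,y}$ by $\varepsilon^{\sum_v c_v(u_v) - \mu}$. This preserves the variety, and the limit as $\varepsilon \to 0$ defines the face.
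\end{proof}

In particular, we may compose definable binary relations and restrict any coordinate to a subset of $D$. The next definitions are adapted from \cite{KZ13, Ta10}. A \emph{pair} means an ordered pair of distinct states. Write $(a,b) \sim (c,d)$ if the relation $\{(a,c), (b,d)\}$ is definable. Then $\sim$ is symmetric and transitive, and it is preserved when both pairs are reversed. The pair $(a,b)$ is \emph{active} if a three-element subset of $\{a,b\} \times \{c,d\}$ is definable for some $c \neq d$.

\begin{lemma}
\label{lem:pairs}
\leavevmode
\begin{enumerate}
\item If a definable binary relation contains $(a,c)$ and $(b,d)$ but not $(a,d)$, then $(a,b) \sim (c,d)$.
\item If $(a,b)$ is active and $(a,b) \sim (b,a)$, then an exclusion is definable.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1) we have $a \neq b$ and $c \neq d$. Restrict to $\{a,b\} \times \{c,d\}$ and minimize $\mathbf{1}[u_1 = b] - \mathbf{1}[u_2 = d]$. In (2) we may rename the states so that $\{(a,c), (b,c), (b,d)\}$ is definable. By (1) we have $(c,d) \sim (a,b) \sim (b,a)$. Composing with $\{(c,b), (d,a)\}$ gives the exclusion $\{(a,b), (b,b), (b,a)\}$.
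\end{proof}

\section{Generators of Exponential Degree}
In this section we show that a single definable exclusion makes a class wild. The proof transfers properties through retracts, as is done for faces of toric rings in \cite{OHH00}.

A standard graded algebra $B$ is a \emph{retract} of a standard graded domain $A$ if there are graded homomorphisms $\sigma : B \to A$ and $\pi : A \to B$ with $\pi \sigma = \mathrm{id}$. These maps lift to the symmetric algebras of the degree one parts, where $\pi$ maps the defining ideal of $A$ onto that of $B$. So if the ideal of $A$ is generated in degrees at most $d$, then so is the ideal of $B$. Normality also passes from $A$ to $B$. Indeed, if $b/b'$ is integral over $B$ and $A$ is normal, then $\sigma(b) = \sigma(b') a$ for some $a \in A$, and so $b = b' \pi(a)$. If $F$ is a face of $R$, then $T_F$ is a retract of $T_R$, by sending the $m_u$ with $u \notin F$ to zero.

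For a graph $G$, let $S(G)$ be the set of $0/1$ indicator vectors of its stable sets.

\begin{lemma}
\label{lem:retract}
Suppose that a model $\cm$ defines an exclusion, and let $G$ be a graph without isolated vertices. Let $\cm_G$ be obtained by gluing a copy of $\cm$ onto each edge of $G$. Then $T_{S(G)}$ is a retract of $\cc[\cm_G]$.
\end{lemma}
\begin{proof}
Name the states so that a point $\bar p$ defines $\{00, 01, 10\}$ on the free variables $1, 2$ of $\cm$. Write the coordinates of $\cm$ as $p_\xi = \alpha^{(1)}_{u_1} \alpha^{(2)}_{u_2} \eta_\xi$, where $\xi = (u,y)$. The generators of $\cc[\cm_G]$ are the products
\[
m_u \prod_{e \in E(G)} \eta^{(e)}_{\xi_e},
\]
where now $u \in D^{V(G)}$ and $\xi_e$ agrees with $u$ on the ends of $e$. Let $\pi$ send this generator to $m_u \prod_e \bar p_{\xi_e}$. For every value of the $\alpha^{(v)}_a$, these images form a point of the variety of $\cm_G$, as in Lemma \ref{lem:closure}. Hence $\pi$ is a well-defined homomorphism. It takes values in $T_{S(G)}$, since $\prod_e \bar p_{\xi_e} = 0$ unless $u \in S(G)$.

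For each $ab \in \{00, 01, 10\}$ choose an index $\xi$ with $u_1 u_2 = ab$ and $\bar p_\xi \neq 0$, and let $h_{ab} = \eta_\xi / \bar p_\xi$. This is a nonzero polynomial. Define
\[
\sigma(m_u) = m_u \prod_{e = vw} h^{(e)}_{u_v u_w}, \qquad u \in S(G).
\]
Because only three values of $ab$ occur, we always have
\[
h_{ab} = h_{00} \, (h_{10}/h_{00})^a \, (h_{01}/h_{00})^b .
\]
So $\sigma$ preserves every binomial relation among the $m_u$, and it extends to a homomorphism $T_{S(G)} \to \cc[\cm_G]$. By construction $\pi \sigma = \mathrm{id}$.
\end{proof}

The next construction uses repeated doubling, a device that also appears in \cite{DO06}.

\begin{lemma}
\label{lem:doubling}
For $n \geq 2$ there is a graph $G_n$ with $\Theta(n)$ vertices and edges, none of its vertices isolated, such that $T_{S(G_n)}$ has a retract which is a non-normal hypersurface ring of degree $6(2^n - 1)$.
\end{lemma}
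\begin{proof}
Take letters $\sa_0, \ldots, \sa_n$ and $\sbb_i, \scc_i$ for $0 \leq i < n$, together with the \emph{rules}
\[
\sa_i \to \sbb_i \scc_i, \qquad \sbb_i \to \sa_{i+1}, \qquad \scc_i \to \sa_{i+1}, \qquad 0 \leq i < n .
\]
Add a primed copy of all letters and rules, and identify $\sa_0' = \sa_0$ and $\sa_n' = \sa_n$. Number the rules $1, \ldots, 6n$. Give $\sa_i$ the weight $2^{n-i}$ and $\sbb_i, \scc_i$ the weight $2^{n-i-1}$, and do the same for the primed letters. The two sides of rule $r$ then have the same total weight $\omega_r$.

The vertices of $G_n$ are $\ell$ and $\bar \ell$ for each letter $\ell$, $z_r$ for each rule $r$, and $s_r, \bar s_r$ for $0 \leq r \leq 6n$. Make each of the sets
\[
\{\bar s_0\}, \quad \{s_{6n}\}, \quad \{s_r, \bar s_r\}, \quad \{s_{r-1}, z_r, \bar s_r\}, \quad \{\bar \ell\} \cup \{ z_r : \ell \text{ occurs in rule } r \}
\]
into a clique. Also join each $\ell$ to $\bar \ell$, and join two letters whenever they occur on opposite sides of a rule. A letter occurs in at most four rules, so there are $\Theta(n)$ edges.

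The stable sets which meet all of the listed cliques form a face. Their indicator vectors satisfy $s_0 = 0$, $s_{6n} = 1$, and $s_r = s_{r-1} + z_r$. So such a set contains exactly one $z_r$. This determines all of its vertices other than the letters, and its letters form an arbitrary subset of one side of rule $r$. On this face, maximize the total weight of the letters minus $\sum_r \omega_r z_r$. The resulting face $F$ has one element for each side of each rule, and $T_F$ is a retract of $T_{S(G_n)}$.

Consider an integer linear relation among the exponent vectors of the $m_u$ with $u \in F$. The coordinate $z_r$ shows that the left and right sides of rule $r$ have opposite coefficients, and after this only the letters impose conditions. The letters $\sbb_i$ and $\scc_i$ force the three rules with index $i$ to have the same left coefficient $t_i$. The letters $\sa_i$ with $0 < i < n$ give $t_i = 2 t_{i-1}$. The same holds for the primed coefficients. Finally, $\sa_0$ gives $t_0' = -t_0$, and this implies the condition at $\sa_n$. So the lattice of relations is generated by $t_i = -t_i' = 2^i$, and the ideal of $T_F$ is generated by one binomial of degree $6 \sum_{i<n} 2^i$.

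Each monomial of this binomial is divisible by the square of a variable. The hypersurface is singular wherever these two variables vanish. This locus has codimension one in the hypersurface, so $T_F$ is not normal.
\end{proof}

\begin{thm}
\label{thm:wild}
A class in which an exclusion is definable is wild.
\end{thm}
\begin{proof}
The model $\cm_{G_n}$ has size $\Theta(n)$. Let $A$ be its coordinate ring, and let $A'$ be the coordinate ring after adding one isolated free variable. Then $A'$ is the Segre product $A \# S$, where $S$ is a polynomial ring in $|D|$ variables, and $A$ is a retract of $A'$. By Lemmas \ref{lem:retract} and \ref{lem:doubling}, both rings are non-normal and both ideals have a minimal generator of degree at least $6(2^n - 1)$. It remains to show that for large $n$ one of them is not Cohen--Macaulay.

Suppose that $A$ is Cohen--Macaulay. Its dimension $d$ satisfies $2 \leq d = O(n)$. Let $a$ be the largest degree in which the local cohomology module $H^d(A)$ is nonzero. The regularity of $A$ is $d + a$, so its ideal is generated in degrees at most $d + a + 1$. Hence $a \geq 0$ for large $n$. Since $A$ and $S$ have depth at least two, the K\"unneth formula \cite[Theorem 4.1.5]{GW78} shows that $H^d(A) \# S$ is a direct summand of $H^d(A')$. This summand is nonzero in degree $a$. But $\dim A' = d + |D| - 1 > d$, so $A'$ is not Cohen--Macaulay.
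\end{proof}

\begin{rmk}
If the rules are numbered in order of $i$, then the graphs $G_n$ have bounded bandwidth. So the large degrees are not caused by high treewidth.
\end{rmk}

The following example shows why complex points are useful.

\begin{ex}
A noisy-OR network satisfies $X_i = \bigvee_{j \in \pa(i)} (B_{ij} \wedge X_j) \vee Z_i$, with all $B_{ij}$ and $Z_i$ binary and independent. This is a binary D-MLBN whose edges can fail. Take roots $1, 2$ and edges $1 \to 3$, $2 \to 3$, $3 \to 4$. Choose point masses so that $X_3 = X_1 \vee X_2$ and $Z_4 = 0$, and give $B_{43}$ the signed distribution $(1, -1)$. The two masses cancel exactly when $X_3 = 0$. This point defines the exclusion $\{01, 10, 11\}$ on the roots, so noisy-OR networks are wild.
\end{ex}

\section{Algebraic Structure of Factor Graph Models}
In this section we prove the dichotomy for factor graph models. The first step is to find the distributive lattice. Results close to the next proposition underlie the algorithms of \cite{CCJ08, KZ13}, which reduce instances to submodular minimization. We give a direct proof.

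An \emph{arc} of a graph is an ordered pair of adjacent vertices. Two arcs $(s,t)$ and $(s,t')$, or two arcs $(t,s)$ and $(t',s)$, \emph{force} each other if $t$ and $t'$ are not adjacent. The equivalence classes generated by forcing are called \emph{implication classes}. We use Gallai's theorem that a finite graph has a transitive orientation if and only if no implication class contains both an arc and its reverse \cite{Ga67}, \cite[Chapter 5]{Go80}.

\begin{prop}
\label{prop:lattice}
Suppose that no exclusion is definable, and let $R \subseteq D^V$ be nonempty and definable. Then there is a total order on each coordinate such that $R$ is closed under the coordinatewise minimum and maximum.
\end{prop}
\begin{proof}
Say that $u \in D^V$ \emph{passes through} $(v,a)$ if $u_v = a$. Let $H$ be the graph whose vertices are the $(v,a)$ through which some element of $R$ passes, with two vertices adjacent when no element of $R$ passes through both.

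We first show that if the vertices $(v, u_v)$, $v \in V$, form a stable set of $H$, then $u \in R$. Otherwise choose a minimal $W$ such that $u_W$ is not in the projection $R_W$. Then $|W| \geq 3$. For each $v \in W$, some element of $R_W$ differs from $u_W$ only at $v$, where it has a value $b_v$. Restrict $R_W$ to $\prod_v \{u_v, b_v\}$ and minimize the Hamming distance to $u_W$. Exactly these $|W|$ elements remain. Their projection to two coordinates $v, w$ is $\{u_v, b_v\} \times \{u_w, b_w\}$ with $(b_v, b_w)$ removed. So $(b_v, u_v)$ is active and $(b_v, u_v) \sim (u_w, b_w)$. Using a third coordinate $x$ we get
\[
(b_v, u_v) \sim (u_w, b_w) \sim (b_x, u_x) \sim (u_v, b_v),
\]
which contradicts Lemma \ref{lem:pairs}.

Next we label the arcs of $H$. Call two pairs equivalent if they are equal or related by $\sim$. Let $(s,t)$ be an arc with $s = (v,a)$ and $t = (w,d)$, and choose $g, h \in R$ passing through $s, t$ respectively. The pairs $(a, h_v)$ and $(g_w, d)$ are equivalent. This is trivial if $v = w$ and follows from Lemma \ref{lem:pairs} otherwise. The first pair does not depend on $g$ and the second does not depend on $h$, so their equivalence class $\Lambda(s,t)$ depends only on the arc. Arcs which force each other admit a common choice of $g$ or of $h$, so $\Lambda$ is constant on implication classes. Moreover, $\Lambda(t,s)$ consists of the reverses of the pairs in $\Lambda(s,t)$.

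Suppose that an implication class $\ck$ contains an arc and its reverse. Then each pair in the label of $\ck$ is equivalent to its reverse, so none of them is active. We claim that
\begin{equation}
\label{eqn:square}
(s,t),\ (s',t),\ (s,t') \in \ck \quad \Longrightarrow \quad (s',t') \in \ck
\end{equation}
whenever $s, s'$ are nonadjacent and $t, t'$ are nonadjacent. It is enough to show that $s' = (v,a)$ and $t' = (w,d)$ are adjacent, so suppose that they are not. They are distinct, since only $s'$ is adjacent to $t$, and hence $v \neq w$. Choose $g \in R$ through $s$ and $s'$, choose $h \in R$ through $t$ and $t'$, and choose $f \in R$ through $s'$ and $t'$. The elements of $R$ which pass through an end of the edge $st'$ and an end of the edge $s't$ form a face containing $g$, $h$, and $f$. Its projection to $v, w$ contains the three distinct elements $(a, g_w)$, $(h_v, d)$, and $(a,d)$. It does not contain $(h_v, g_w)$, because an element of the face which avoids $s'$ and $t'$ would pass through both $s$ and $t$. So $(a, h_v) \in \Lambda(s',t)$ is active. This contradiction proves \eqref{eqn:square}.

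A chain of forcings in $\ck$ from $(s,t)$ to $(t,s)$ changes one end of the arc at a time. It gives sequences $s = s_0, \ldots, s_m = t$ and $t = t_0, \ldots, t_n = s$, in which consecutive terms are nonadjacent, and a monotone lattice path from $(0,0)$ to $(m,n)$ along which $(s_i, t_j) \in \ck$. By \eqref{eqn:square}, flipping a corner of the path preserves this property. Every monotone path can be reached by flips, so $(s_0, t_n) = (s,s)$ is an arc, which is absurd.

By Gallai's theorem, $H$ is the comparability graph of a partial order $\prec$. The vertices $(v,a)$ with a fixed $v$ form a chain, and this orders the coordinate $v$. By the first step, $R$ is the set of antichains which meet all of these chains. We finish with Dilworth's argument for maximum antichains \cite{Di60}. Let $f$ be the coordinatewise minimum of $g, h \in R$. If $(v, f_v) \prec (w, f_w)$ with, say, $f_v = g_v$, then $(v, g_v) \prec (w, g_w)$, which is false. So $f \in R$. The maximum is treated in the same way.
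\end{proof}

\begin{thm}
\label{thm:factor}
For every set $\cf$ of factors, the class of factor graph models built from $\cf$ is either tame or wild. In the tame case, each nonzero model has a Hibi ideal after its zero coordinates are deleted and the other coordinates are rescaled.
\end{thm}
\begin{proof}
By Theorem \ref{thm:wild} we may assume that no exclusion is definable. Let $R$ be the set of $u$ for which the polynomial $p_u$ is nonzero, and fix a point $\bar p$ of the variety with support $R$. Proposition \ref{prop:lattice} makes $R$ a distributive lattice with Hibi ring $T_R$. Put $q_u = p_u / \bar p_u$ for $u \in R$. The variety contains all of the points $(\bar p_u m_u)$, so in the coordinates $q_u$ its ideal is contained in the Hibi ideal. We must show that the Hibi relations hold.

Suppose first that $g \neq h$ both cover $g \wedge h$. The elements of $R$ in $\prod_v \{g_v, h_v\}$ lie between $g \wedge h$ and $g \vee h$, so they form the set $Q = \{g \wedge h, g, h, g \vee h\}$. Hence setting the coordinates outside $Q$ to zero preserves the variety. Choose $v, w$ with $g_v > h_v$ and $g_w < h_w$. Then $Q$ projects bijectively to $\{g_v, h_v\} \times \{g_w, h_w\}$. The orbits on $(\cc^*)^Q$ of the scalings by $\alpha^{(v)}$ and $\alpha^{(w)}$ are the level sets of
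\[
\rho = \frac{q_g q_h}{q_{g \wedge h} q_{g \vee h}} .
\]
If $\rho$ were nonconstant on the variety, then the variety would contain infinitely many of these level sets, and hence all of $\cc^Q$. Every subset of $\{g_v, h_v\} \times \{g_w, h_w\}$ would then be definable. So $(g_v, h_v)$ would be active, with $(g_v, h_v) \sim (g_w, h_w) \sim (h_v, g_v)$, contrary to Lemma \ref{lem:pairs}. Thus $\rho$ is constant, and evaluating at $\bar p$ gives $\rho = 1$.

Now identify $R$ with the lattice of order ideals of a poset. The relations just proved show that the ratio $t_x = q_{J \cup \{x\}} / q_J$ is the same for all ideals $J$ to which $x$ can be added, since each such $J$ is reached from $\{y : y < x\}$ by adding one element at a time. So $q_J = q_\emptyset \prod_{x \in J} t_x$, and all of the Hibi relations follow.
\end{proof}

The two cases can be told apart without searching through all models. Let $R_\varphi$ be the support of a factor $\varphi$. Let $\cp$ be the set of maps $f : D^3 \to D$ which, applied coordinatewise, send $R_\varphi^3$ into $R_\varphi$ for all $\varphi \in \cf$. Condition (2) below is a linear feasibility problem, in the spirit of the multimorphism conditions of \cite{KZ13}.

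\begin{prop}
\label{prop:test}
A finite set $\cf$ of factors gives a tame class if and only if the following hold.
\begin{enumerate}
\item For each $\varphi \in \cf$ there are constants $\kappa_u$ such that every generic value of $\varphi$ has the form $\varphi_u = \kappa_u \prod_j \beta^{(j)}_{u_j}$ for some numbers $\beta^{(j)}_a$.
\item There is a random element $f$ of $\cp$ such that, for each $x \in D^3$, the value $f(x)$ is distributed as a uniformly chosen entry of $x$, and such that for all $a \neq b$ we have $f(a,a,b) = f(a,b,a) = b$ with positive probability.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose that the class is tame, so that no exclusion is definable. Applying Theorem \ref{thm:factor} to the model with the single factor $\varphi$ gives (1). The set $\cp$ is the support of a factor graph model with $V = D^3$. So the smallest face $F$ of $\cp$ containing the three coordinate projections is definable. The barycenter of these projections lies in the relative interior of the polytope of $F$. This gives a random element with support $F$ for which each $f(x)$ has the required distribution. The projection of $F$ to the variables $(a,a,b)$ and $(a,b,a)$ lies in $\{a,b\}^2$ and contains $(a,a)$, $(a,b)$, $(b,a)$. It is not an exclusion, so it contains $(b,b)$.

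Conversely, (1) places the variety of each model in a rescaling of the toric variety of its support $R$. So a definable exclusion would be the projection of a face $F$ of some such $R$. Choose $g^1, g^2, g^3 \in F$ which project to $(a,a)$, $(a,b)$, $(b,a)$. The function minimized on $F$ has the same expectation at $f(g^1, g^2, g^3) \in R$ as at a uniformly chosen $g^j$. Hence $f(g^1, g^2, g^3) \in F$ almost surely. With positive probability it projects to $(b,b)$, a contradiction.
\end{proof}

\begin{ex}
Let $D = \{0,1\}$. The indicator of $u_1 \leq u_2$ is the factor which describes a D-MLBN after M\"obius inversion. It passes the test with $f$ uniform on the minimum, median, and maximum. The indicator of $u_1 \neq u_2$ also passes, with $f$ equal to the majority with probability $2/3$ and to the sum modulo $2$ with probability $1/3$. Here the orders in Proposition \ref{prop:lattice} have to differ between coordinates. The two factors together are wild, since $u_1 \leq u_3$ and $u_3 \neq u_2$ define an exclusion on $u_1, u_2$.
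\end{ex}

\section{Algebraic Structure of Bayesian Networks}
In this section we return to structural equations. Theorem \ref{thm:factor} does not apply to them, because only the roots of a network carry free potentials. Indeed, the ideal of a D-MLBN is in general not toric in the original coordinates. We write $\delta_z$ for the point mass at $z$.

\subsection{Additive Noise in a Commutative Monoid}
Let $D$ be a finite commutative monoid, written multiplicatively with identity $1$. Let $\cg$ be any set of maps $g : D^r \to D$, called \emph{links}, which contains the products $x_1 \cdots x_r$ for all $r \geq 0$. We consider the networks
\begin{equation}
\label{eqn:monoid}
X_i = g_i(X_{\pa(i)}) \cdot Z_i, \qquad g_i \in \cg, \quad Z_i \in D .
\end{equation}
The D-MLBN is the case in which the operation is $\vee$ and the only links are the products. We identify a complex distribution $\theta$ on $D$ with the element $\sum_z \theta_z z$ of the monoid algebra $\cc[D]$. The conditional distribution of $X_i$ is then $g_i(x_{\pa(i)}) \, \theta^{(i)}$.

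The monoid is a \emph{chain of groups} if it is a disjoint union of groups $G_0, \ldots, G_{k-1}$ with $G_s G_t \subseteq G_{s \vee t}$. This is a special case of a construction of Clifford \cite{Cl41}. The \emph{level} of $x \in G_t$ is $\lambda(x) = t$. A link is \emph{max-linear on levels} if
\begin{equation}
\label{eqn:levels}
\lambda(g(x)) = c_0 \vee c_1(\lambda(x_1)) \vee \cdots \vee c_r(\lambda(x_r))
\end{equation}
for a constant $c_0$ and nondecreasing maps $c_j$ from $\{0, \ldots, k-1\}$ to itself.

\begin{thm}
\label{thm:monoid}
The class of networks \eqref{eqn:monoid} is tame if $D$ is a chain of groups and every link in $\cg$ is max-linear on levels. Otherwise it is wild.
\end{thm}
\begin{proof}
Suppose that the class is not wild, so that no exclusion is definable. A vertex whose innovation is a point mass is a deterministic function of its parents. So if $h$ is any function of the roots composed from links and constants, and $\theta \in \cc[D]$, then a final vertex with innovation $\theta$ shows that
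\begin{equation}
\label{eqn:select}
\{ u : h(u) \, \theta \neq 0 \}
\end{equation}
is definable.

We begin by diagonalizing $\cc[D]$. If $x \theta \neq 0$ and $x^2 \theta = 0$, then $u_1 u_2 \theta \neq 0$ defines an exclusion on $\{1, x\}$. So all positive powers of $x$ have the same annihilator. By finiteness $x^m (x^n - 1) = 0$ for some $m, n \geq 1$, and hence $x^{n+1} = x$. Thus the elements of $D$ act on $\cc[D]$ by commuting diagonalizable operators, and $\cc[D] \cong \cc^{|D|}$ as an algebra. The coordinates of this isomorphism are the \emph{characters}, that is, the monoid homomorphisms $\chi : D \to (\cc, \cdot)$. Let $e_\chi$ be the corresponding idempotents, so that $x e_\chi = \chi(x) e_\chi$.

Next let $x, y \in D$ be nonunits, and let $\chi$ be the indicator function of the units, which is a character. Take two roots with distributions $\delta_1 + \delta_x$ and $\delta_1 + \varepsilon^{-1} \delta_y$, and a common child with the product link and innovation $e_\chi + \varepsilon$. The rows of $p$ indexed by the root values $(1,1)$, $(x,1)$, $(1,y)$, $(x,y)$ are
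\[
e_\chi + \varepsilon, \qquad \varepsilon x, \qquad y, \qquad xy .
\]
Letting $\varepsilon \to 0$ and applying Lemma \ref{lem:pairs} gives $(1,x) \sim (1,y)$. Composing with this bijection would turn $\{(1,1), (x,1), (1,y)\}$ into an exclusion. Hence
\begin{equation}
\label{eqn:nonunits}
\{(1,1), (x,1), (1,y)\} \text{ is not definable for nonunits } x, y .
\end{equation}

Now fix a link $g$ and $\theta \in \cc[D]$, and let $B = \{ x \in D^r : g(x) \theta \neq 0 \}$. We claim that, in the monoid $D^r$,
\begin{equation}
\label{eqn:filter}
xy \in B \quad \Longleftrightarrow \quad x \in B \text{ and } y \in B .
\end{equation}
Call $s \in D^r$ \emph{elementary} if exactly one of its entries differs from $1$. For $b \in D^r$ and elementary $s_1, \ldots, s_m$, the condition $b s_1^{\tau_1} \cdots s_m^{\tau_m} \in B$ on $\tau \in \{0,1\}^m$ is definable by \eqref{eqn:select}. Here $\tau_j$ is represented by a root whose value is either $1$ or the nontrivial entry of $s_j$.

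If $b \notin B$ and $bs \in B$ for an elementary $s$, take $s_1 = s_2 = s_3 = s$ and minimize $\tau_1 + \tau_2 + \tau_3$. This defines $\{100, 010, 001\}$, which projects to an exclusion. So $B$ is closed under taking divisors, which is one direction of \eqref{eqn:filter}. Suppose next that $s, s'$ are elementary with $bs, bs' \in B$ and $bss' \notin B$. Then $b \in B$. Neither $s$ nor $s'$ is a unit, since otherwise $bss'$ would divide $bs'$ or $bs$. This contradicts \eqref{eqn:nonunits}. Finally, factor $x, y \in B$ into elementary elements as $x = s_1 \cdots s_m$ and $y = s_1' \cdots s_n'$. Induction on $i + j$ shows that $s_1 \cdots s_i s_1' \cdots s_j' \in B$, and this proves \eqref{eqn:filter}.

Apply \eqref{eqn:filter} to the identity link and $\theta = e_\chi + e_{\chi'}$. Then $B$ is the union of the supports of $\chi$ and $\chi'$. If $x$ were only in the first support and $y$ only in the second, then $xy$ would be in neither. So the supports of the characters form a chain $F_0 \subsetneq \cdots \subsetneq F_{k-1} = D$. The sets $G_t = F_t \setminus F_{t-1}$, with $F_{-1} = \emptyset$, satisfy $G_s G_t \subseteq G_{s \vee t}$. The value of any character on an idempotent of $G_t$ is determined by $t$, so $G_t$ has at most one idempotent. Since each of its elements satisfies an equation $x^{n+1} = x$, it is a group. Thus $D$ is a chain of groups.

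Applying \eqref{eqn:filter} to a link $g$ and to each $\theta = e_\chi$ gives
\[
\lambda(g(xy)) = \lambda(g(x)) \vee \lambda(g(y)) .
\]
If $\lambda(x_j) \leq \lambda(y_j)$ for all $j$, then $x$ divides $y$. So $\lambda(g(x))$ is a nondecreasing function of the levels of the $x_j$. Factoring $x$ into elementary elements gives \eqref{eqn:levels}.

For the converse, suppose that $D$ is a chain of groups and that \eqref{eqn:levels} holds. Let $1_t$ be the identity of $G_t$. A character $\chi$ of $G_t$ extends to $D$ by $\chi(x) = \chi(x 1_t)$ if $\lambda(x) \leq t$ and $\chi(x) = 0$ otherwise. We set $\lambda(\chi) = t$. This gives $|G_t|$ characters of each level $t$, and distinct characters are linearly independent. Given a network, call a vector of levels $(\ell_i)$ \emph{admissible} if
\[
\ell_i \geq c_{i0} \vee \bigvee_{j \in \pa(i)} c_{ij}(\ell_j) \quad \text{for all } i,
\]
where the $c_{ij}$ come from \eqref{eqn:levels} for $g_i$. Let $L$ be the set of tuples $\chi = (\chi_i)$ of characters whose levels are admissible. If we totally order the characters in any way that is compatible with their levels, then $L$ is closed under the coordinatewise minimum and maximum.

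Let $\chi \in L$ have levels $\ell_i$. By induction along the DAG, $\lambda(Z_i) \leq \ell_i$ holds for all $i$ if and only if $\lambda(X_i) \leq \ell_i$ holds for all $i$. Outside of this event $\prod_i \chi_i(Z_i) = 0$, and on it $\chi_i(Z_i) = \chi_i(X_i) / \chi_i(g_i(X_{\pa(i)}))$. So $\prod_i \chi_i(Z_i)$ is a function $\Phi_\chi(X)$ of $X$, and
\[
q_\chi := \sum_x \Phi_\chi(x) \, p_x = \prod_i \chi_i(\theta^{(i)}) .
\]
The $\chi(\theta^{(i)})$ are independent linear forms in the parameters. So the $q_\chi$ are linearly independent and generate the Hibi ring of $L$. On the other hand, $p_x = 0$ unless the levels of $x$ are admissible, and there are exactly $|L|$ such states $x$. Hence the $q_\chi$ and the $p_x$ span the same space and generate the same ring.
\end{proof}

\begin{rmk}
When the groups are trivial and the links are products, the change from $p$ to $q$ is the M\"obius inversion of \cite{BES07, HS21}. When there is a single group, it is a discrete Fourier transform of the kind used for group-based models in \cite{ES93}.
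\end{rmk}

\begin{ex}
Multiplication modulo $n$, with the product links, is tame exactly when $n$ is prime. For $n = 3$ write $D = \{1, -1, 0\}$, so that $G_0 = \{1, -1\}$ and $G_1 = \{0\}$. The characters are $x$, $x^2$, and $1$. For the DAG $1 \to 2$ the lattice $L$ has seven elements, and one of its Hibi relations is
\[
E[X_1^2] \, E[X_2] = E[X_1 X_2] \, E[X_1] .
\]
On the other hand, the truncated sum $\min(x + y, k-1)$ is wild for $k \geq 3$. So is the maximum on $\{0, \ldots, k-1\}$ as soon as the minimum of two parents is allowed as a link.
\end{ex}

\subsection{Binary Structural Equations}
For $D = \{0,1\}$ we need no assumption on how the innovation enters the equation. Write $f_z = f(\cdot, z)$, and say that $f$ \emph{involves} an argument if some $f_z$ depends on it. The hypothesis below only rules out the case in which every network is effectively a forest. Addition modulo $2$ is denoted by $\oplus$.

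\begin{thm}
\label{thm:binary}
Let $\cf$ be a set of binary structural equations, one of which involves at least two parents. The networks built from $\cf$ form a tame class if all members of $\cf$ have the same one of the three forms
\[
\bigvee_{j \in J} x_j \vee \zeta(z), \qquad \bigwedge_{j \in J} x_j \wedge \zeta(z), \qquad g(x) \oplus \zeta(z),
\]
where the set $J$ and the $0/1$-valued functions $g$ and $\zeta$ are arbitrary and may vary with the member. Otherwise the class is wild.
\end{thm}
\begin{proof}
For the third form, $X$ and the independent bits $\zeta_i(Z_i)$ determine each other. So the variety is a Segre product of projective lines, whose ring is the Hibi ring of a Boolean lattice. For the first form, discard the edges outside the sets $J$. A vertex with $\zeta \equiv 1$ is constant, as are its descendants, and a vertex with $\zeta \equiv 0$ is a function of its parents. The remaining vertices determine $X$, and they form a binary D-MLBN for the ancestor order. The second form is symmetric to the first.

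Now suppose that no exclusion is definable. A \emph{gate} is a function obtained from some $f_z$ by fixing some of its arguments. Roots with point masses supply constants, so any gate can be computed by a vertex with innovation $\delta_z$. A vertex with innovation $\delta_z - \delta_{z'}$ has a nonzero conditional distribution exactly when its parents lie in
\[
\Delta_{z,z'} = \{ x : f_z(x) \neq f_{z'}(x) \} .
\]
Say that $b \in \{0,1\}$ can be \emph{required} if some $\Delta_{z,z'}$ contains a point with $x_j = b$ but not the point obtained from it by flipping $x_j$. In that case, attaching a child lets us restrict the support to the event that any given vertex has the value $b$.

If neither value can be required, then each $\Delta_{z,z'}$ is empty or the whole cube, and all members of $\cf$ have the third form.

Suppose that both values can be required. We derive a contradiction. Assume first that some $f_z$ depends on two arguments $x_j$ and $x_{j'}$. Then some gate with exactly two arguments depends on both. Indeed, if flipping $x_j$ always changes $f_z$, we leave $x_j$ and $x_{j'}$ free at a point where $x_{j'}$ matters. If not, there is an edge of the cube such that flipping $x_j$ matters at only one of its ends, and we leave $x_j$ and the direction of this edge free. If the gate is $u_1 \oplus u_2 \oplus c$, then two copies of it compute $u_1 \oplus u_2 \oplus u_3$. Requiring the value $1$ and minimizing $u_1 + u_2 + u_3$ gives $\{100, 010, 001\}$, which projects to an exclusion. Otherwise the gate takes one of its values at a single point of $\{0,1\}^2$, and requiring the other value defines the complement of that point. If the point is $00$ or $11$, this is an exclusion. If not, the gate is not monotone, so negation is a gate, and negating one input gives an exclusion.

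If instead every $f_z$ depends on at most one argument, then by hypothesis some equation has $f_z = x_j \oplus c$ and $f_{z'} = x_{j'} \oplus c'$ with $j \neq j'$. Give a vertex with this equation the innovation $\delta_z + \delta_{z'}$, and require it to be $0$. This defines the complement of the point $(1 \oplus c, 1 \oplus c')$. If $c = c'$ this is an exclusion. If $c \neq c'$, then negation is a gate, and we again obtain an exclusion by negating one input.

By symmetry, we are left with the case in which $0$ can be required and $1$ cannot. Then negation is not a gate, so every $f_z$ is monotone. The function $u_1 \wedge u_2$ is not a gate either, since requiring it to be $0$ would give an exclusion. So each minimal point of $f_z^{-1}(1)$ has at most one nonzero entry, and $f_z$ is either the constant $1$ or $\bigvee_{j \in J} x_j$ for some $J$. Since $1$ cannot be required, each $\Delta_{z,z'}$ is an order ideal of the cube. Hence two different functions $f_z$ and $f_{z'}$ differ at the origin, and one of them is the constant $1$. So every member of $\cf$ has the first form.
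\end{proof}

We finish with an example which shows how little is needed to leave the tame case.

\begin{ex}
A conjunctive Bayesian network satisfies $X_i = \bigwedge_{j \in \pa(i)} X_j \wedge Z_i$, so that an event can occur only after all of its parents have occurred. This is the second form in Theorem \ref{thm:binary}. If one parent is enough, then the equation at each vertex other than a root becomes
\[
X_i = \Big( \bigvee_{j \in \pa(i)} X_j \Big) \wedge Z_i .
\]
With two parents this has none of the three forms. So these networks need generators of exponential degree, even when every vertex has at most two parents.
\end{ex}

\end{document}
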